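\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence and Escape under Selective Adaptation\\ on Cellular Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bosca and Ghrist study a gradient flow on a discourse sheaf in which opinions and restriction maps evolve together, while chosen opinion directions and chosen maps stay fixed. They show that a trajectory approaches the set of equilibria if it is precompact. We determine exactly which patterns of constraints make this hypothesis unnecessary.

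On a finite graph with finite-dimensional stalks, every trajectory either has finite length and converges to one equilibrium, or has a coboundary whose norm tends to infinity. A pattern forces convergence for all sheaves and all initial states if and only if it avoids a combinatorial configuration that we call an \emph{amplifier}. In particular, if on each edge both endpoints adapt or neither does, every trajectory converges to a global minimizer of disagreement, with no regularization.

We also find the worst-case rates for convergent trajectories. If the opinions of $m\ge1$ adapting agents tend to zero without being identically zero, the excess disagreement is $O(t^{-1-1/m})$ and the distance to the limit is $O(t^{-1/(2m)})$. Both exponents are attained for every $m$. If $m=0$, convergence is exponential.
\end{abstract}

\section{Introduction}

A person under social pressure can concede in belief or in expression. When both kinds of concession happen at once, does the process come to rest? It need not. Someone pressed by one acquaintance to abandon a view, and by another to voice it, can satisfy both by believing it less and less while stating it more and more loudly.

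The discourse sheaves of Hansen and Ghrist~\cite{HG} make the question precise. Opinions lie in vertex stalks, restriction maps turn them into public statements, and both descend the gradient of total disagreement. Hansen and Ghrist analyze the unconstrained flow by LaSalle's principle. Gould~\cite{Gould} considers it for Hilbert space stalks, and Hernandez Caralt et al.~\cite{HC} build neural architectures from it. Bosca and Ghrist~\cite{BG} allow arbitrary opinion directions to be clamped and arbitrary restriction maps to be frozen, and later use such dynamics to train neural networks~\cite{BG2}. Their convergence theorem for the constrained flow~\cite[Theorem~5.2]{BG} assumes that the orbit is precompact and concludes that it approaches the set of equilibria. To secure precompactness in general they add a regularizer, which changes the equilibria.

Related questions arise for linear neural networks. There, conservation laws give boundedness, after which {\L}ojasiewicz's theorem~\cite{Loj} gives a limit~\cite{CLC,BRTW}. Frozen maps break the corresponding conservation laws on a sheaf. Le, Riccietti and Gribonval~\cite{LRG} show that the existence of an optimum for a sparse network depends on its sparsity pattern. Exponents in gradient inequalities for matrix factorization are studied by Josz and Ouyang~\cite{JO} and by Elhishi, Roux and d'Aspremont~\cite{ERA}.

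This paper replaces the precompactness hypothesis by a necessary and sufficient condition on the pattern of constraints. The pattern records the graph, the maps that adapt, and the agents with a nonzero clamped value. Our main result, Theorem~\ref{thm:main}, says that all trajectories of all systems with a given pattern converge if and only if the pattern contains no \emph{amplifier}, a formal version of the predicament above. For the four edge policies of~\cite{BG}, with a nonzero clamped value at each stubborn agent, the condition is local: no free agent may lie on both an Accommodation edge and a frozen edge. We also strengthen the conclusion. Convergence is to a single equilibrium along a path of finite length, and we give rates whose exponents are optimal in the worst case.

Section~\ref{sec:prelim} sets up the flow. Section~\ref{sec:silence} compares a state with one in which some agents are silenced, and deduces a gradient inequality that needs no bound on the opinions. Section~\ref{sec:dichotomy} derives the alternative between convergence and escape, together with the rates. Section~\ref{sec:amplifiers} proves the classification and applies it to the four policies. The appendices contain a lemma on escaping trajectories and the construction of slow ones.

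\section{Preliminaries: Constrained Joint Diffusion}\label{sec:prelim}

We use the model of~\cite[Section~5]{BG}, written one incidence at a time.

\subsection{Sheaves and Patterns of Constraints}

Let $G=(V,E)$ be a finite graph without loops, and let $n=|V|$. A discourse sheaf $\cF$ consists of finite-dimensional real inner product spaces $\cF(v)$ and $\cF(e)$, and linear maps $\cF_{v\unlhd e}:\cF(v)\to\cF(e)$ for $v\in e$. Orient the edges and let $\delta_{ev}=\pm\cF_{v\unlhd e}$ be the blocks of the coboundary $\delta$. An opinion profile $x\in\bigoplus_v\cF(v)$ has discrepancies and disagreement energy
\[
r_e=(\delta x)_e=\sum_{v\in e}\delta_{ev}x_v,\qquad \Psi=\tfrac12\sum_{e}\|r_e\|^2 .
\]

Each vertex stalk splits orthogonally as $S_v\oplus T_v$. We write $x_v=u_v+y_v$, where $u_v\in S_v$ is clamped and $y_v\in T_v$ is free. Let $P_v$ be the projection onto $T_v$, and put $C^0(\cQ)=\bigoplus_vT_v$. We call $v$ an \emph{anchor} if $u_v\ne0$, and write $U_*$ for the set of anchors.

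A set $\cI$ of incidences specifies the maps that evolve; the other maps are \emph{frozen}. We say that $v$ \emph{adapts on} $e$ if $(v,e)\in\cI$, and that $v$ is an \emph{adapting vertex} if it adapts on some edge. An \emph{adapting endpoint} of $e$ is a vertex that adapts on $e$ itself. An edge is \emph{Type~A} if it has exactly one adapting endpoint, and \emph{Type~S} otherwise. It is \emph{frozen} if it has none.

\begin{definition}[Pattern and system]
A \emph{pattern} is a triple $(G,\cI,U_*)$. A \emph{system} with this pattern is a choice of stalks, splittings, clamped values with anchor set $U_*$, frozen maps, and rates $\alpha,\beta>0$. A \emph{state} of the system is a vector $p=\bigl(y,(\delta_{ev})_{(v,e)\in\cI}\bigr)$. Spaces of maps carry the Frobenius inner product.
\end{definition}

\subsection{The Flow}

The constrained joint dynamics are
\begin{equation}\label{eq:flow}
\frac{dy_v}{dt}=-\alpha P_v\sum_{e\ni v}\delta_{ev}^Tr_e,\qquad
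\frac{d\delta_{ev}}{dt}=-\beta\, r_ex_v^T\quad\text{for }(v,e)\in\cI .
\end{equation}
The following statement is our point of departure.

\begin{theorem}[Bosca and Ghrist, from {\cite[Theorem~5.2]{BG}}]
Along solutions of \eqref{eq:flow} the energy $\Psi$ does not increase, and neither does $\|\delta\|_F$ if all edges are Type~S. A solution with precompact forward orbit approaches the set of equilibria.
\end{theorem}

Passing to $x/\sqrt\alpha$, $\delta/\sqrt\beta$ and the time $\alpha\beta t$ preserves the pattern and makes both rates equal to $1$. We assume this from now on. Then \eqref{eq:flow} reads $\dot p=-\nabla\Psi(p)$. Throughout, we write
\[
g=\|\nabla\Psi(p)\|,\qquad R=1+\|\delta\|_F .
\]
Since $\dot\Psi=-g^2$, Cauchy--Schwarz gives $\|p(t)-p(0)\|\le\sqrt{t\,\Psi(0)}$, so solutions exist for all $t\ge0$. The map components of the gradient give
\begin{equation}\label{eq:mapgrad}
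\sum_{(v,e)\in\cI}\|r_e\|^2\|x_v\|^2\le g^2 .
\end{equation}
The letter $C$ denotes positive constants that may depend on the system and on other data that have been fixed, but not on the current state.

\section{Silenced Agents and a Gradient Inequality}\label{sec:silence}

By \eqref{eq:mapgrad}, the gradient controls the discrepancy on an edge as soon as one adapting endpoint has a sizable opinion. To handle the other edges we set the weak opinions to zero. The adapting maps on those edges then drop out, and what remains is a least-squares problem with constant coefficients.

\subsection{The Silenced Problem}

\begin{definition}[Silenced energy]
Let $Z\subseteq V\setminus U_*$. Let $E_Z$ be the set of edges with no adapting endpoint outside $Z$, and let $\delta_Z$ consist of the block rows of $\delta$ indexed by $E_Z$. Put
\[
T^Z=\bigoplus_{v\notin Z}T_v,\qquad B_Z=\delta_Z|_{T^Z},\qquad
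c_Z=\min_{y\in T^Z}\tfrac12\|\delta_Z(u+y)\|^2 .
\]
\end{definition}

Applying $\delta_Z$ to a cochain that vanishes on $Z$ involves only frozen maps. Hence $B_Z$ and $c_Z$ do not depend on the state. The minimization is a sheaf Poisson problem in the sense of~\cite[Section~3]{BG}.

\begin{lemma}[Comparison with the silenced problem]\label{lem:compare}
Given a state and $Z\subseteq V\setminus U_*$, write $x=x^Z+x'$, where $x^Z$ is supported on $Z$ and $x'$ vanishes on $Z$. Using the Moore--Penrose inverse, set
\[
\zeta=B_Z^\dagger\,\delta_Zx'\in T^Z,\qquad \xi=x^Z+\zeta .
\]
Then $\zeta\perp\ker B_Z$, and
\begin{equation}\label{eq:zeta}
c_Z\le\tfrac12\|\delta_Zx'\|^2,\qquad
\|\zeta\|\le C\|\delta_Z\zeta\|,\qquad
\|\zeta\|\le C\|B_Z^T\delta_Zx'\| .
\end{equation}
Moreover $\xi\in C^0(\cQ)$, and
\begin{equation}\label{eq:identity}
\Psi-c_Z+\tfrac12\|\delta_Z\xi\|^2
=\ip{\nabla_y\Psi}{\xi}+\sum_{e\notin E_Z}\Bigl(\tfrac12\|r_e\|^2-\ip{r_e}{(\delta\xi)_e}\Bigr).
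\end{equation}
\end{lemma}

\begin{proof}
The cochain $x'$ lies in $u+T^Z$, which gives the first inequality. The vector $\zeta$ is the minimum-norm least-squares solution of $B_Z\zeta=\delta_Zx'$. Thus $\zeta\perp\ker B_Z$ and $B_Z^TB_Z\zeta=B_Z^T\delta_Zx'$. The other two inequalities follow because $B_Z$ is one of finitely many constant matrices.

Since $Z$ contains no anchor, $x^Z$ and $\xi$ lie in $C^0(\cQ)$. The cochain $x-\xi=x'-\zeta$ attains the minimum $c_Z$, so
\[
c_Z=\tfrac12\|\delta_Zx\|^2-\ip{\delta_Zx}{\delta_Z\xi}+\tfrac12\|\delta_Z\xi\|^2 .
\]
To obtain \eqref{eq:identity}, substitute
\[
\tfrac12\|\delta_Zx\|^2=\Psi-\sum_{e\notin E_Z}\tfrac12\|r_e\|^2,\qquad
\ip{\delta_Zx}{\delta_Z\xi}=\ip{\nabla_y\Psi}{\xi}-\sum_{e\notin E_Z}\ip{r_e}{(\delta\xi)_e}.\qedhere
\]
\end{proof}

\subsection{The Gradient Inequality}

The classical {\L}ojasiewicz inequality is local and leaves its exponent unspecified. The version below is uniform over arbitrarily large opinions, and its dependence on the maps is explicit.

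\begin{theorem}[Gradient inequality]\label{thm:gradient}
Fix a system, a level $c\ge0$, an integer $m\ge0$, and $\sigma_0\in(0,1]$ with $\sigma_0\le\|u_v\|$ for all anchors $v$. There are $\varepsilon,C>0$ such that
\begin{equation}\label{eq:gradient}
(\Psi-c)^{\frac{2m+1}{2m+2}}\le C\,R^{2m+1}\,g
\end{equation}
at every state where $c<\Psi\le c+\varepsilon$ and at most $m$ adapting vertices satisfy $0<\|x_v\|<\sigma_0$.
\end{theorem}

The idea is to find a wide gap among the sizes of the opinions and to silence the agents below it. There are only finitely many silenced energies, and this forces the one we meet to be at most $c$.

\begin{proof}
Choose $\varepsilon_1\in(0,1]$ so that none of the numbers $\sqrt{2c_Z}$ lies in $(\sqrt{2c},\sqrt{2c}+2\varepsilon_1]$. Choose $\varepsilon>0$ with $\sqrt{2(c+\varepsilon)}\le\sqrt{2c}+\varepsilon_1$. It suffices to prove
\begin{equation}\label{eq:qform}
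\Psi-c\le C(Rq)^{2m+2}\qquad\text{for every $q>0$ with }g\le q^{2m+1}.
\end{equation}
If $\sqrt n\,Rq\ge\varepsilon_1$, this follows from $\Psi-c\le\varepsilon$. Assume therefore that $\sqrt n\,Rq<\varepsilon_1$. In particular $q<1$.

The $m+1$ intervals $[\sigma_0q^{j+1},\sigma_0q^j)$, $0\le j\le m$, are disjoint subsets of $(0,\sigma_0)$. One of them contains $\|x_v\|$ for no adapting vertex $v$. Call it $[q\sigma,\sigma)$, so that $\sigma_0q^m\le\sigma\le\sigma_0$. Let $Z$ be the set of adapting vertices with $\|x_v\|<q\sigma$. It contains no anchor, and $\|x^Z\|\le\sqrt n\,q\sigma$. By \eqref{eq:zeta},
\[
\sqrt{2c_Z}\le\|\delta_Zx\|+\|\delta_Zx^Z\|\le\sqrt{2\Psi}+\sqrt n\,Rq\le\sqrt{2c}+2\varepsilon_1 .
\]
The choice of $\varepsilon_1$ now gives $c_Z\le c$.

Every edge outside $E_Z$ has an adapting endpoint with $\|x_v\|\ge\sigma$. Hence \eqref{eq:mapgrad} gives $\sum_{e\notin E_Z}\|r_e\|^2\le g^2/\sigma^2$. Put $\eta=\|\delta_Z\xi\|$. By \eqref{eq:zeta},
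\[
\|\xi\|\le\|x^Z\|+C\|\delta_Z\xi-\delta_Zx^Z\|\le C(\eta+Rq\sigma).
\]
Inserting these bounds in \eqref{eq:identity} and using $\sigma\le1$, we get
\[
\Psi-c+\frac{\eta^2}{2}\le\frac{g^2}{2\sigma^2}+\frac{Rg}{\sigma}\|\xi\|
\le\frac{\eta^2}{2}+CR^2\Bigl(\frac{g^2}{\sigma^2}+gq\Bigr).
\]
Both $g^2/\sigma^2$ and $gq$ are at most $\sigma_0^{-2}q^{2m+2}$, and $R\ge1$. This proves \eqref{eq:qform}.
\end{proof}

\section{Convergence, Escape, and Rates}\label{sec:dichotomy}

We now integrate the gradient inequality, following the length argument of {\L}ojasiewicz~\cite{Loj}. The results of this section hold for every pattern. Along a trajectory we write $\Psi_\infty=\lim_{t\to\infty}\Psi(t)$, and call $\Delta=\Psi-\Psi_\infty$ the \emph{excess disagreement}.

\subsection{The Two Possible Outcomes}

\begin{theorem}[Convergence or escape]\label{thm:dichotomy}
Every solution of \eqref{eq:flow} satisfies exactly one of the following.
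\begin{enumerate}
\item It has finite length and converges to an equilibrium.
\item It \emph{escapes}, meaning that $\|\delta(t)\|_F\to\infty$. In this case $\Delta\ge\|p\|^{-K}$ for all large $t$, where $K=(2n+1)^2$.
\end{enumerate}
\end{theorem}

Thus a bound on the maps, even along one sequence of times tending to infinity, already forces the opinions to converge.

\begin{proof}
We may assume that the solution is not constant. Then $g>0$ at all times by uniqueness, and so $\Delta>0$. Whenever \eqref{eq:gradient} holds with $c=\Psi_\infty$, the relation $\dot\Delta=-g^2$ gives
\begin{equation}\label{eq:length}
\frac{g}{R^{2m+1}}\le-C\,\frac{d}{dt}\Delta^{1/(2m+2)} .
\end{equation}
For $m=n$ the counting hypothesis of Theorem~\ref{thm:gradient} is automatic, so \eqref{eq:length} holds for all large $t$.

The function $R$ is locally Lipschitz, with $|\dot R|\le g$ almost everywhere. By \eqref{eq:length}, the total variation of $R^{-2n}$ on $[t,\infty)$ is at most $C\Delta(t)^{1/(2n+2)}$. In particular $R^{-2n}$ has a limit.

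If the limit is positive, then $R$ is bounded and \eqref{eq:length} gives $\int_0^\infty g\,dt<\infty$. The trajectory has finite length, and its limit is an equilibrium. If the limit is zero, then $R\to\infty$ and $R^{-2n}\le C\Delta^{1/(2n+2)}$. Since $R\le C+\|p\|$ and $K=2n(2n+2)+1$, the lower bound on $\Delta$ follows.
\end{proof}

\subsection{Fading Opinions and Rates}

On a convergent trajectory, call an adapting vertex \emph{fading} if its opinion tends to zero but is not identically zero. Anchors never fade.

\begin{theorem}[Rates of convergence]\label{thm:rates}
Let a solution of \eqref{eq:flow} converge to $p_\infty$, and let $m$ be its number of fading vertices. If $m=0$, then $\Delta(t)$ and $\|p(t)-p_\infty\|$ decay exponentially. If $m\ge1$, then
\[
\Delta(t)=O\bigl(t^{-1-1/m}\bigr),\qquad \|p(t)-p_\infty\|=O\bigl(t^{-1/(2m)}\bigr).
\]
The constants may depend on the solution. For every $m\ge1$, both orders are attained by a solution with $m$ fading vertices on a path with $m+2$ vertices, scalar stalks, and all incidences adapting.
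\end{theorem}

\begin{proof}
Assume again that the solution is not constant. Choose $\sigma_0$ as in Theorem~\ref{thm:gradient} and smaller than the norm of every nonzero limiting opinion. For large $t$, an adapting vertex with $0<\|x_v\|<\sigma_0$ must be fading. Hence \eqref{eq:gradient} and \eqref{eq:length} hold with this $m$. As $R$ is bounded, they give
\[
\dot\Delta\le-C^{-1}\Delta^{1+\frac{m}{m+1}},\qquad
\|p(t)-p_\infty\|\le\int_t^\infty g\le C\Delta(t)^{1/(2m+2)} .
\]
Integrating the first inequality and inserting the result in the second proves the upper bounds. Appendix~\ref{app:slow} constructs solutions that attain them.
\end{proof}

\section{Amplifiers and the Classification of Patterns}\label{sec:amplifiers}

It remains to decide which patterns allow escape. In~\cite[Example~C.1]{BG}, a Type~A edge makes $\|\delta\|_F$ grow by a bounded amount. Adding one frozen edge can make the growth unbounded.

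\subsection{A Mechanism for Escape}

\begin{example}[Escape from an open set of states]\label{ex:escape}
Take the path with edges $e=\{a,v\}$ and $f=\{v,v'\}$. Let $\cF(f)=\R^2$ and let all other stalks be $\R$. Clamp $x_a=1$, leave $v$ and $v'$ free, and let only $w=\delta_{ev}$ adapt. Then
\[
\Psi=\tfrac12(wx_v-\gamma)^2+\tfrac12\|bx_v-b'x_{v'}\|^2,
\]
with frozen data $\gamma\in\R$ and $b,b'\in\R^2$. Suppose that $\gamma\ne0$ and that $b,b'$ are linearly independent. At an equilibrium, $r_ex_v=0$ and $0=\ip{\nabla_y\Psi}{y}=wr_ex_v+\|r_f\|^2$. Hence $x_v=x_{v'}=0$ and $\Psi=\gamma^2/2$. By Theorem~\ref{thm:dichotomy}, every trajectory that starts in the nonempty open set $\{\Psi<\gamma^2/2\}$ escapes.
\end{example}

The energy here is a variant of $(wx-1)^2+x^2$, the standard example of a polynomial that does not attain its infimum. The next definition extracts its combinatorial content. It allows the anchor's demand to be relayed along frozen edges.

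\begin{definition}[Amplifier]
Let $e=\{a,v\}$ and $f=\{v,v'\}$ be edges, and let $D$ be the set of vertices that adapt on $e$ or on $f$. The pair $(e,f)$ is an \emph{amplifier} if
\begin{enumerate}
\item $v$ is the only adapting endpoint of $e$, and $v$ does not adapt on $f$;
\item $D$ contains no anchor;
\item some path of frozen edges, possibly of length zero, joins an anchor to $a$ and avoids $D$.
\end{enumerate}
\end{definition}

The definition depends only on the pattern. It can be checked with one graph search for each pair of adjacent edges.

\subsection{The Classification}

To show that no other mechanism exists, we examine an escaping trajectory at well-chosen times. The next lemma supplies them. Its proof, in Appendix~\ref{app:radial}, uses ideas from the work of Kurdyka, Mostowski and Parusi\'nski on the gradient conjecture~\cite{KMP} and of Grandjean on its analogue at infinity~\cite{Gr}.

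\begin{lemma}[Radial times]\label{lem:radial}
Let $\Delta$ be a polynomial on a Euclidean space and let $\dot p=-\nabla\Delta(p)$ on $[0,\infty)$. Suppose that $\|p\|\to\infty$ and that $\|p\|^{-K}\le\Delta(p)\le1$ for all large $t$. Then, along some sequence of times tending to infinity,
\[
\nabla\Delta=-\frac{\Delta}{\|p\|}\Bigl(\kappa\,\frac{p}{\|p\|}+o(1)\Bigr),
\qquad\text{where }\kappa=-\frac{\log\Delta}{\log\|p\|}\in[0,K].
\]
\end{lemma}

\begin{theorem}[Classification of convergent patterns]\label{thm:main}
Let $(G,\cI,U_*)$ be a pattern.
\begin{enumerate}
\item If it contains no amplifier, then every trajectory of every system with this pattern has finite length and converges to an equilibrium, with the rate bounds of Theorem~\ref{thm:rates}.
\item If it contains an amplifier, then some system with this pattern, all of whose stalks are $\R$, has an escaping trajectory.
\end{enumerate}
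\end{theorem}

For the first part we use Lemma~\ref{lem:compare} again, but choose $Z$ by connectivity to the anchors, so the silenced opinions may now be large. Without an amplifier, the comparison bounds $\Delta$, up to negligible terms, by the rate at which certain blocks of $p$ shrink. At radial times no block shrinks that fast. For the second part we embed a version of Example~\ref{ex:escape}.

\begin{proof}[Proof of part 1]
By Theorem~\ref{thm:dichotomy} it suffices to exclude escape. Suppose that a trajectory escapes. Theorem~\ref{thm:dichotomy} lets us apply Lemma~\ref{lem:radial} to $\Delta=\Psi-\Psi_\infty$. All limits below are taken along the resulting sequence of times, on which $\Delta>0$ and $\Delta\to0$. The lemma gives
\begin{equation}\label{eq:gsmall}
\|p\|\,g=O(\Delta).
\end{equation}
Pairing each block of the gradient with the same block of $p$, and using $\kappa\ge0$, also gives the one-sided bounds
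\begin{equation}\label{eq:signs}
\ip{\nabla_{y_v}\Psi}{y_v}\le o(\Delta)\quad(v\in V),\qquad
\ip{r_e}{\delta_{ev}x_v}\le o(\Delta)\quad((v,e)\in\cI).
\end{equation}

Pass to a subsequence on which every $\|x_v\|$ and every $\|p\|\|x_v\|$ has a limit in $[0,\infty]$. Partition $V$ into three sets.
\begin{itemize}
\item $A$ consists of the vertices joined to an anchor by a path of frozen edges all of whose vertices satisfy $\lim\|x_v\|>0$. It contains every anchor.
\item $N$ consists of the vertices $v\notin A$ such that $\lim\|p\|\|x_v\|>0$ and $v$ is the only adapting endpoint of some edge joining it to $A$.
\item $Z=V\setminus(A\cup N)$.
\end{itemize}
We use the notation of Lemma~\ref{lem:compare} for this $Z$.

\smallskip
\emph{Step 1: no edge of $E_Z$ meets $N$.}
Let $v\in N$, and let $e=\{a,v\}$, $a\in A$, be an edge whose only adapting endpoint is $v$. Suppose that $v$ lies on an edge $f\in E_Z$. Any adapting endpoint of $f$ lies in $Z$. So $v$ does not adapt on $f$, and the set $D$ of vertices adapting on $e$ or $f$ is disjoint from $A$. But $A$ contains all anchors, and it contains a frozen path from an anchor to $a$. Thus $(e,f)$ is an amplifier, contrary to hypothesis.

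\smallskip
\emph{Step 2: $c_Z\le\Psi_\infty$.}
Let $e\in E_Z$ join $a\in A$ to $v\in Z$. Then $a$ does not adapt on $e$. If $e$ is frozen, then $x_v\to0$, since otherwise $v\in A$. If $e$ is not frozen, then $v$ is its only adapting endpoint, and $\|p\|\|x_v\|\to0$, since otherwise $v\in N$. In both cases $\delta_{ev}x_v\to0$. Together with Step~1, this gives
\begin{equation}\label{eq:silenced}
(\delta x')_e=\begin{cases}r_e+o(1)&\text{if $e\in E_Z$ meets $A$,}\\ 0&\text{if $e\in E_Z$ does not meet $A$.}\end{cases}
\end{equation}
The discrepancies are bounded, so \eqref{eq:zeta} yields $c_Z\le\Psi+o(1)$. Hence $c_Z\le\Psi_\infty$.

\smallskip
\emph{Step 3: the edges outside $E_Z$.}
An edge $e\notin E_Z$ has an adapting endpoint $v\in A\cup N$, and $1/\|x_v\|=O(\|p\|)$ for such a vertex. By \eqref{eq:mapgrad} and \eqref{eq:gsmall}, we obtain the first of the bounds
\begin{equation}\label{eq:outside}
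\|r_e\|=O(\Delta),\qquad \|\delta_{ea}^Tr_e\|=O(\Delta)\qquad(e\notin E_Z,\ a\in e\cap A).
\end{equation}
The second follows from the first if $\delta_{ea}$ is frozen. If $a$ adapts on $e$, then $\|r_e\|\le g/\|x_a\|=O(g)$ and $\|\delta_{ea}\|_F\le\|p\|$, so it follows from \eqref{eq:gsmall}.

\smallskip
\emph{Step 4: $\zeta$ is supported on $A$ and tends to zero.}
By Step~1, $T_v\subseteq\ker B_Z$ for $v\in N$. Both $\zeta$ and $B_Z^T\delta_Zx'$ lie in $T^Z$ and are orthogonal to $\ker B_Z$, so they are supported on $A$. For $a\in A$, the maps $\delta_{ea}$ with $e\in E_Z$ are frozen. Hence \eqref{eq:silenced}, \eqref{eq:outside} and \eqref{eq:gsmall} give, in turn,
\[
(B_Z^T\delta_Zx')_a=P_a\sum_{e\in E_Z,\ e\ni a}\delta_{ea}^Tr_e+o(1)=\nabla_{y_a}\Psi+o(1)=o(1).
\]
By \eqref{eq:zeta}, $\zeta\to0$.

\smallskip
\emph{Step 5: the contradiction.}
Step~2 and \eqref{eq:identity} give
\begin{align*}
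\Delta\le{}&\ip{\nabla_y\Psi}{\zeta}+\sum_{e\notin E_Z}\Bigl(\tfrac12\|r_e\|^2-\ip{r_e}{(\delta\zeta)_e}\Bigr)\\
&+\ip{\nabla_y\Psi}{x^Z}-\sum_{e\notin E_Z}\ip{r_e}{(\delta x^Z)_e}.
\end{align*}
The terms on the first line are $o(\Delta)$, by \eqref{eq:gsmall}, \eqref{eq:outside} and Step~4. Since $x_v=y_v$ on $Z$, \eqref{eq:signs} gives $\ip{\nabla_y\Psi}{x^Z}\le o(\Delta)$. Finally, let $e\notin E_Z$, and let $v\notin Z$ be an adapting endpoint of $e$. If the other endpoint is not in $Z$, then $(\delta x^Z)_e=0$. If it is in $Z$, then $(\delta x^Z)_e=r_e-\delta_{ev}x_v$, and by \eqref{eq:signs},
\[
-\ip{r_e}{(\delta x^Z)_e}=-\|r_e\|^2+\ip{r_e}{\delta_{ev}x_v}\le o(\Delta).
\]
Altogether $\Delta\le o(\Delta)$, which is impossible because $\Delta>0$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $e=\{a,v\}$ and $f=\{v,v'\}$ form an amplifier. Let $v_0,\dots,v_k=a$ be a shortest frozen path from an anchor to $a$ that avoids $D$. Its only anchor is $v_0$. Take all stalks to be $\R$, clamp every anchor at $1$, and leave all other vertices free. Choose the frozen maps on the path so that its discrepancies are $x_{v_i}-x_{v_{i-1}}$. Put $\delta_{ea}=-1$ and $\delta_{fv}=1$, and let every other frozen map be zero. Write $w=\delta_{ev}$.

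Consider the subspace of states in which all coordinates vanish except $x_{v_1},\dots,x_{v_k},x_v,w$. We check that it is invariant. A free vertex other than $v_1,\dots,v_k,v$ has only zero maps, so its opinion does not move. An edge other than $e$, $f$ and the path edges has zero discrepancy, so its maps do not move. If $v'$ adapts on $f$, then $v'\in D$ is neither an anchor nor on the path, so $x_{v'}=0$ and $\delta_{fv'}$ does not move.

On this subspace,
\[
2\Psi=\sum_{i=1}^k(x_{v_i}-x_{v_{i-1}})^2+(wx_v-x_a)^2+x_v^2 .
\]
At an equilibrium, $r_ex_v=0$ and $wr_e+x_v=0$, so $x_v=0$. The $k$ numbers $x_{v_{i-1}}-x_{v_i}$ and the number $x_a$ add up to $1$. By Cauchy--Schwarz, every equilibrium in the subspace therefore has $2\Psi\ge1/(k+1)$. The state with all $x_{v_i}=1$, $w=k+2$ and $x_v=1/w$ has $2\Psi=(k+2)^{-2}$, which is smaller. Its trajectory cannot converge to an equilibrium, so it escapes by Theorem~\ref{thm:dichotomy}.
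\end{proof}

\subsection{Consequences for the Four Scenarios}

Bosca and Ghrist single out four edge policies. In Scenario~1 both endpoints adapt, and in Scenario~2 the edge is frozen. Scenarios~3 and~4 apply to an edge between a stubborn agent ($S_v\ne0$) and a free agent ($S_v=0$). In Scenario~3, Accommodation, only the free agent adapts. In Scenario~4, Outreach, only the stubborn agent adapts.

\begin{corollary}[The four scenarios]\label{cor:scenarios}
Suppose that every stubborn agent is an anchor and that every edge follows one of the four scenarios. All trajectories of all systems with this pattern converge if and only if no free agent lies on both a Scenario~3 edge and a Scenario~2 edge.
\end{corollary}

\begin{proof}
Two such edges form an amplifier, with a path of length zero. Conversely, let $(e,f)$ be an amplifier with middle vertex $v$. Then $v$ is free and is the only adapting endpoint of $e$, so $e$ follows Scenario~3. As $v$ does not adapt on $f$, that edge follows Scenario~2 or~4. Scenario~4 would put an anchor in $D$. Now apply Theorem~\ref{thm:main}.
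\end{proof}

\begin{corollary}[Convergence to a global minimizer]\label{cor:global}
Suppose that the adapting endpoint of every Type~A edge is an anchor. This holds in particular if all edges are Type~S. Then every trajectory converges to a global minimizer of $\Psi$, at which $r_e=0$ on every edge that is not frozen.
\end{corollary}

\begin{proof}
There is no amplifier, so the trajectory converges to an equilibrium. There $r_ex_v^T=0$ for all $(v,e)\in\cI$. On a Type~A edge this forces $r_e=0$, since the adapting endpoint has a nonzero opinion. If both endpoints adapt, then $\|r_e\|^2=\sum_{v\in e}\ip{r_ex_v^T}{\delta_{ev}}=0$. The equation $\nabla_y\Psi=0$ thus reduces to the normal equation for the least-squares problem on the frozen edges, and $\Psi=c_\varnothing$. Every state satisfies $\Psi\ge c_\varnothing$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Outcomes for the four scenarios when every stubborn agent is an anchor.}
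\begin{tabular}{@{}ll@{}}
\toprule
Edge policies & Outcome\\
\midrule
Scenarios 1, 2 and 4 only & Convergence to a global minimizer\\
Scenarios 2 and 3 meet at no free agent & Convergence to an equilibrium\\
Scenarios 2 and 3 meet at a free agent & Escape for some sheaf and initial state\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Relation to regularization]
Regularization is proposed in~\cite{BG} against two dangers: drift of the harmonic part of the opinions, and growth of the maps on Type~A edges. By Theorem~\ref{thm:dichotomy}, opinions cannot drift indefinitely while the maps stay bounded, whatever the cohomology of the sheaf. By Theorem~\ref{thm:main}, the maps can grow without bound only if there is an amplifier. For instance, a network without anchors converges for every choice of $\cI$.
\end{remark}

\section{Conclusion}

Whether constrained joint diffusion is guaranteed to settle can be read off from its pattern of constraints. The only obstruction is an amplifier. Without one, every trajectory tends to a single equilibrium along a path of finite length. The number of fading opinions then determines the worst-case rate. Both results come from comparing a state with a linear problem in which some agents are silenced.

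Our classification concerns patterns. When an amplifier is present, we have not determined which choices of frozen maps and initial states escape, nor whether the opinions must converge while the maps diverge. It would also be useful to know how much of the classification survives for the piecewise linear restriction maps of~\cite{BG2}.

\appendix

\section{Radial Times on Escaping Trajectories}\label{app:radial}

We use two standard facts of semialgebraic geometry~\cite{BCR}. First, an unbounded semialgebraic set contains a semialgebraic curve $s\mapsto s\,\omega(s)$, with $\|\omega(s)\|=1$, defined for all large $s$. Second, a semialgebraic function of $s$ is given for large $s$ by a convergent Puiseux series in $1/s$. In particular, if such a function $\phi$ is bounded, then $s\phi'(s)\to0$. If it is positive, then $\phi\sim Cs^{-b}$ and $s\phi'/\phi\to-b$ for some $b$.

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
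On the set $\Omega=\{p:\|p\|\ge2,\ \|p\|^{-K}\le\Delta(p)\le1\}$, let $\kappa$ be as in the lemma, and put
\[
\omega=\frac{p}{\|p\|},\qquad\Gamma=\frac{\|p\|\,\nabla\Delta}{\Delta},\qquad\mu=\ip{\Gamma}{\omega}.
\]
We must find times at which $\Gamma+\kappa\omega\to0$. We first show that
\begin{equation}\label{eq:radialpart}
\mu+\kappa=o(1+\|\Gamma\|)\qquad\text{as }\|p\|\to\infty\text{ in }\Omega .
\end{equation}
Fix rational numbers $k\ge0$ and $\varepsilon>0$. The set
\[
\Sigma=\bigl\{p:\|p\|\ge2,\ \ \|p\|^{-k-\varepsilon}\le\Delta\le\|p\|^{-k},\ \ |\mu+k|\ge2\varepsilon(1+\|\Gamma\|)\bigr\}
\]
is semialgebraic. Suppose it is unbounded, and take a curve $s\,\omega(s)$ in it as above. Along this curve $s\omega'\to0$, and $s\frac{d}{ds}\log\Delta\to-b$ for some $b\in[k,k+\varepsilon]$. The chain rule gives
\[
s\frac{d}{ds}\log\Delta=\ip{\Gamma}{\omega+s\omega'}=\mu+o(\|\Gamma\|).
\]
Hence $|\mu+k|\le\varepsilon+o(1+\|\Gamma\|)$, which contradicts the definition of $\Sigma$. So $\Sigma$ is bounded. Covering $[0,K]$ by finitely many intervals $[k,k+\varepsilon]$, we get $|\mu+\kappa|\le3\varepsilon(1+\|\Gamma\|)$ for all large $p\in\Omega$. This proves \eqref{eq:radialpart}.

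The trajectory eventually stays in $\Omega$, and $\Gamma\ne0$ on it because it is not constant. Parametrize its tail by $\ell$, where $d\ell=\|\nabla\Delta\|\,dt/\|p\|$. Then
\[
\frac{d}{d\ell}\log\Delta=-\|\Gamma\|,\qquad\frac{d}{d\ell}\log\|p\|=-\frac{\mu}{\|\Gamma\|}\in[-1,1].
\]
In particular $\log\|p\|\le\ell+C$, so $\ell\to\infty$. Differentiating $\kappa\log\|p\|=-\log\Delta$ and using \eqref{eq:radialpart}, we find
\[
\log\|p\|\;\frac{d\kappa}{d\ell}=\frac{\|\Gamma\|^2+\kappa\mu}{\|\Gamma\|}
=\frac{\|\Gamma\|^2-\mu^2}{\|\Gamma\|}+o(1+\|\Gamma\|).
\]
The lower limit of the left side is at most zero, because $\kappa$ is bounded and $\int^\infty d\ell/(\ell+C)=\infty$. Along some sequence of times tending to infinity we therefore have $\|\Gamma\|^2-\mu^2=o\bigl((1+\|\Gamma\|)^2\bigr)$. By \eqref{eq:radialpart}, along this sequence
\[
\|\Gamma+\kappa\omega\|^2=(\|\Gamma\|^2-\mu^2)+(\mu+\kappa)^2=o\bigl((1+\|\Gamma\|)^2\bigr).
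\]
Since $\kappa$ is bounded, $\Gamma$ is bounded along the sequence, and $\Gamma+\kappa\omega\to0$.
\end{proof}

\section{Trajectories That Attain the Rates}\label{app:slow}

This appendix completes the proof of Theorem~\ref{thm:rates}. Near a suitable equilibrium, a path of agents behaves like the squared product of $m+1$ scalars. We use the center and stable manifold theorems~\cite[Chapter~2]{Perko} in the following form. At an equilibrium of a $C^k$ vector field, $1\le k<\infty$, there is a locally invariant $C^k$ manifold tangent to the center subspace. At a hyperbolic equilibrium there is a manifold, tangent to the stable subspace, whose points converge to the equilibrium.

\paragraph{The system.}
Let $m\ge1$ and $L=m+1$. Take the path $v_0,\dots,v_L$ with scalar stalks and all incidences adapting. Clamp $x_0=1$ and leave the other opinions free. Write the discrepancies as $r_i=a_ix_{i-1}-b_ix_i$ for $1\le i\le L$. With the convention $a_{L+1}r_{L+1}=0$, the flow is
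\[
\dot a_i=-r_ix_{i-1},\qquad\dot b_i=r_ix_i,\qquad\dot x_i=b_ir_i-a_{i+1}r_{i+1}.
\]
The set $\{x_L=b_L=0\}$ is invariant. For $1\le i\le m$ the quantity $b_i^2+a_{i+1}^2-x_i^2$ is constant; this is the conservation law of~\cite[Section~9]{HG}. Hence the equations
\[
x_L=b_L=0,\qquad b_i=\sqrt{1+x_i^2-a_{i+1}^2}\quad(1\le i\le m)
\]
define a locally invariant analytic manifold, with coordinates $(a,x_1,\dots,x_m)$ near the origin. On any locally invariant submanifold, the flow is the gradient flow of the restriction of $\Psi$ for the induced metric.

To first order, $r_1=a_1-x_1$ and $r_i=-x_i$ for $2\le i\le m$. We may therefore use $a$ and $z=(r_1,\dots,r_m)$ as coordinates. Then
\[
\Psi=\tfrac12\|z\|^2+\tfrac12\phi^2,\qquad\phi=a_Lx_m .
\]
The function $\phi$ and its differential vanish at the origin. Solving $z=0$ for the opinions gives
\[
\phi(a,0)=\frac{a_1\cdots a_L}{b_1\cdots b_m}=a_1\cdots a_L\bigl(1+O(\|a\|^2)\bigr).
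\]

\paragraph{Reduction to a center manifold.}
The Hessian of $\Psi$ at the origin is positive semidefinite, with kernel $\{z=0\}$. Take a center manifold $z=h(a)$ of class $C^{2L+3}$, with $h(0)=0$ and $Dh(0)=0$. The gradient is tangent to it, so its norm equals that of the gradient of the restriction. Thus, on the center manifold,
\[
\|\partial_z\Psi\|\le C\|\partial_a\Psi+Dh^T\partial_z\Psi\| .
\]
Since $Dh(0)=0$, near the origin this gives $\|\partial_z\Psi\|\le C\|\partial_a\Psi\|\le C\|a\||\phi|$. From $\partial_z\Psi=z+\phi\,\partial_z\phi$ we get $\|z\|\le C\|a\||\phi|$, and then $\phi=\phi(a,0)+O(\|a\|^2|\phi|)$. Consequently
\[
\Psi(a,h(a))=\tfrac12(a_1\cdots a_L)^2\bigl(1+O(\|a\|^2)\bigr).
\]
On the tangent space at the origin, $dx_1=da_1$, while the other $dx_i$ and all $db_i$ vanish. The induced metric there is $2\,da_1^2+da_2^2+\dots+da_L^2$. Put $w=(\sqrt2\,a_1,a_2,\dots,a_L)$ and $F(w)=\frac14(w_1\cdots w_L)^2$. In these coordinates the metric is $I+O(\|w\|)$. By Taylor's theorem the flow is
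\[
\dot w=-\nabla F(w)+O(\|w\|^{2L}),
\]
with a remainder of class $C^{2L+2}$.

\paragraph{A slow solution.}
Write $w=s\theta$ with $\|\theta\|=1$, and divide the vector field by $s^{2L-2}$. The result extends to a $C^2$ vector field across $s=0$:
\[
s'=-2LF(\theta)\,s+O(s^2),\qquad\theta'=-\nabla_{\mathbb S}F(\theta)+O(s),
\]
where $\nabla_{\mathbb S}$ is the gradient on the unit sphere. The point $\theta_*=L^{-1/2}(1,\dots,1)$ is a nondegenerate maximum of $F$ on the sphere, since $\log F$ has negative definite Hessian in the variables $\theta_i^2$. So $(0,\theta_*)$ is a hyperbolic equilibrium. It has $L-1$ positive eigenvalues along $\{s=0\}$ and one negative eigenvalue. Its stable curve is transverse to $\{s=0\}$, and therefore contains a solution with $s>0$, $s\to0$ and $\theta\to\theta_*$.

In the original time, $\dot s\sim-2LF(\theta_*)s^{2m+1}$. Hence
\[
\|p(t)-p_\infty\|\asymp s\asymp t^{-1/(2m)},\qquad\Delta(t)=\Psi(t)\asymp s^{2m+2}\asymp t^{-1-1/m}.
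\]
Only $v_1,\dots,v_m$ can be fading, since $v_0$ is an anchor and $x_L\equiv0$. All of them are fading, because otherwise the upper bounds already proved in Theorem~\ref{thm:rates} would give faster convergence. \qed

\end{document}
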